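\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\id}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\begin{document}

\title[Sphere-Packing Bound for Sub-Block Measurements]{Sphere-Packing Bound for Sub-Block Measurements on Symmetric Channels with Pure or Transversal Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a sphere-packing bound for receivers that measure a codeword of length $n$ in a fixed number $k$ of equal consecutive sub-blocks. It applies near the capacity $C$ of a finite-dimensional symmetric classical-quantum channel whose outputs are pure, or are finitely many with pairwise trivially intersecting supports. The measurements may be adaptive, and their outcomes may be fed back to the sender. When the dispersion $V$ is positive, the bound is asymptotically attained by coding each sub-block separately. The optimal error exponent is $(1+o(1))(C-R)^2/(2kV)$ as the rate $R$ increases to $C$, which is $1/k$ of the unrestricted value. At error probability $\epsilon$, the optimal message size is $nC-\sqrt{knV}\,\Phi^{-1}((1-\epsilon)^{1/k})+o(\sqrt n)$ nats. For a classical channel the same restriction costs nothing. The proof rests on a gap property of the information density of an arbitrary measurement.
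\end{abstract}

\maketitle

\section{Introduction}

The sphere-packing bound of Shannon, Gallager, and Berlekamp \cite{SGB67} limits how fast the error probability of a code can decay with the blocklength $n$. At a rate $R$ just below the capacity $C$, the optimal exponent is approximately $(C-R)^2/(2V)$, where $V$ is the dispersion of the channel \cite{PPV10,AW14}. This behavior comes from averaging: a part of the codeword that meets unusually strong noise is rescued by the other parts. A classical receiver obtains the averaging for free, since it can record each output on arrival and decide at the end.

The corresponding theory for classical-quantum (c-q) channels is now well developed. Dalai \cite{Dal13} proved the sphere-packing bound. Cheng, Hsieh, and Tomamichel gave it a polynomial pre-factor, first for symmetric channels \cite{CHT17} and then in general \cite{CHT19}. Above the critical rate the exponent is achievable, by Burnashev and Holevo \cite{BH98} for pure states and by Renes \cite{Ren25} and Li and Yang \cite{LY25} for mixed states. The second-order \cite{TT15} and moderate deviation \cite{CH18,CTT17} asymptotics also have their classical form. All of these results allow the receiver to keep the $n$ outputs coherent until the last one has arrived.

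Shorter measurements have been studied mainly through the capacity that they induce \cite{SKIH98,FN98}. The work closest to ours is that of Chung, Guha, and Zheng \cite{CGZ16}, who bound this capacity from below by letting each measurement make a hard decision on an inner code. A measurement could instead pass on soft information, such as a list of candidates with their likelihoods. If soft information could be combined as it is classically, a receiver that measures the two halves of a codeword one after the other might lose almost no reliability.

We show that for a large class of symmetric channels this does not happen. The class consists of the symmetric channels with pure outputs, under any compact group, and those with finitely many outputs whose supports pairwise intersect trivially. It contains phase-shift keying of coherent states. Suppose that such a channel has $V>0$ and that the codeword is measured in a fixed number $k$ of equal sub-blocks. Then, to second order and to leading order in the exponent near capacity, the best scheme sends $k$ unrelated messages and decodes each on its own. In particular, the reliability near capacity is set by the length $n/k$ of the measurement, and the length of the code plays no further role. The converse covers all codes, adaptive measurements, feedback between sub-blocks, and a quantum memory that is small compared with the total back-off from capacity.

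The main step is a gap property of the information density (Proposition~\ref{prop:gap}). Suppose a measurement has a non-negligible chance of extracting $r$ nats about a codeword. Then it extracts far fewer than $r$ nats with about the probability that the channel fails to support $r$ nats, or more. This is a form of information locking \cite{DHLST04}. A different limitation of lists for pure-state channels, at zero error, was found by Dalai, Girardi, and Lami \cite{DGL26}.

Several ingredients of the proof are borrowed. As in \cite{CHT17}, symmetry lets us compare every codeword with one product state through the Nussbaum--Szko{\l}a distributions \cite{NS09}. We split a state at a likelihood threshold in the manner of Li \cite{Li14}. We also use a ball-growing argument of the kind introduced in \cite{Awe85}, and the small-error polynomials of \cite{KLS96,BCWZ99}, which act here much like the approximate ground-state projectors of \cite{AKLV13}.

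Section~\ref{sec:main} fixes the model and states the results. Section~\ref{sec:prop} studies the maps on which the proof is built, and Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:disc} discusses what remains open.

\section{Notation and Main Result}\label{sec:main}

\subsection{Notation}

Let $\mathcal H$ be a Hilbert space of finite dimension $d$. Logarithms are natural, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\Phi$ is the standard normal distribution function.

Let $\mathcal X$ be a compact group with a continuous unitary representation $U$ on $\mathcal H$, and let $W$ be a density operator. A \emph{symmetric c-q channel} has the outputs
\[
W_a:=U_aWU_a^\dagger,\qquad a\in\mathcal X .
\]
Finite cyclic groups give the channels of \cite{CHT17}. We write $P_a$ for the projector onto the support of $W_a$. For a word $x\in\mathcal X^N$, put $W_x:=\bigotimes_iW_{x_i}$ and $P_x:=\bigotimes_iP_{x_i}$.

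\begin{defn}[Transversal Channel]\label{defn:trans}
A symmetric channel is \emph{transversal} if at least one of the following holds:
\begin{itemize}
\item[(i)] $W$ is pure;
\item[(ii)] there are finitely many distinct outputs, and the supports of any two of them intersect only in $\{0\}$.
\end{itemize}
\end{defn}

Let $\sigma$ be the Haar average of the outputs. It commutes with every $U_a$, and after restricting $\mathcal H$ we may assume that it is invertible. Write $W_a=\sum_\lambda\lambda\Theta_\lambda$ and $\sigma=\sum_\mu\mu\Pi_\mu$ for the spectral decompositions. Draw the pair $(\lambda,\mu)$ with probability $\lambda\Tr[\Theta_\lambda\Pi_\mu]$, and put $L:=\log(\lambda/\mu)$. The law of $L$ does not depend on $a$. Its mean is the capacity $C$, and its variance is the dispersion $V$. For pure $W$, we have $V>0$ unless $\sigma$ is maximally mixed.

Let $S_N$ be the sum of $N$ independent copies of $L$, and define
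\[
G_N(t):=\Pr\{S_N>t\},\qquad
B_{N,k}(v):=\sup\Big\{\prod_{j=1}^kG_N(t_j)\;:\;t_1+\dots+t_k\ge v\Big\}.
\]
Fix $b\ge1$ with $|L-C|\le b$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
G_N(NC+v)\le\exp\{-v^2/(2b^2N)\},\qquad v\ge0 .
\end{equation}

A \emph{$k$-round scheme} of length $n=kN$ transmits a uniform message $m\in\{1,\dots,M\}$ as follows. The receiver owns a quantum memory $\mathbb C^D$, initially in a fixed state. In round $j$ the sender transmits a word in $\mathcal X^N$. The receiver applies an instrument with finitely many outcomes to the $N$ outputs and the memory. It keeps only the outcome $y_j$ and the new state of the memory. Both the word and the instrument may depend on $y_1,\dots,y_{j-1}$, so feedback is allowed. The final estimate of $m$ is a function of $y_1,\dots,y_k$. We denote by $\epsilon_k(N,M,D)$ the infimum of the average error probability over all such schemes. The case $k=1$ is ordinary coding, and $D=1$ means that no quantum system survives a round.

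\subsection{Main Result}

In the following theorem, $\Delta$ is the scale of the back-off from capacity, measured in nats.

\begin{theo}[Sphere-Packing Bound for $k$ Rounds]\label{theo:main}
Consider a transversal symmetric channel, and fix $k\in\mathbb N$, $A\ge1$, and $\eta\in(0,1]$. There is a $u_0>0$ such that, whenever
\[
\sqrt N\le\Delta\le u_0N,\qquad \log D\le u_0\Delta,\qquad \log M\ge kNC-A\Delta,
\]
we have
\begin{align}
\epsilon_k(N,M,D)&\ge1-B_{N,k}(\log M-\eta\Delta)-\e^{-A\Delta^2/N},\label{eq:converse}\\
\epsilon_k(N,M,D)&\le1-B_{N,k}(\log M+\eta\Delta)+\e^{-A\Delta^2/N}.\label{eq:direct}
\end{align}
The bound \eqref{eq:direct} is obtained with $k$ separately decoded codes of length $N$, without feedback or memory.
\end{theo}

The next two corollaries are derived in Appendix~\ref{app:coro}.

\begin{coro}[Error Exponent Near Capacity]\label{coro:exp}
Consider a transversal symmetric channel with $V>0$, and fix $k\in\mathbb N$ and $\theta>0$. There is a $u_1>0$ such that, for $n=kN$, $1/(u_1\sqrt N)\le C-R\le u_1$, and $\log D\le u_1N(C-R)$,
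\[
(1-\theta)\frac{(C-R)^2}{2kV}\le-\frac1n\log\epsilon_k\big(N,\lceil\e^{nR}\rceil,D\big)\le(1+\theta)\frac{(C-R)^2}{2kV}.
\]
\end{coro}

This covers the whole moderate deviation regime as well as fixed rates close to $C$. In particular, let $E_k(R)$ be the reliability function of $k$-round schemes with $\log D=o(n)$. Then $E_k(R)/E_1(R)\to1/k$ as $R\uparrow C$.

\begin{coro}[Second-Order Coding Rate]\label{coro:second}
Consider a transversal symmetric channel with $V>0$. Fix $k\in\mathbb N$ and $\epsilon\in(0,1)$, and let $n=kN\to\infty$ with $\log D=o(\sqrt n)$. The largest $M$ with $\epsilon_k(N,M,D)\le\epsilon$ satisfies
\[
\log M=nC-\sqrt{knV}\,\Phi^{-1}\big((1-\epsilon)^{1/k}\big)+o(\sqrt n).
\]
\end{coro}

\section{Properties of the Resampling Maps}\label{sec:prop}

From now on the channel is symmetric and transversal. For $a\in\mathcal X$, $x\in\mathcal X^N$, and $s>0$, define the maps
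\[
\mathcal E_a(Z):=\Tr[ZW_a]\,P_a,\qquad
\mathcal Q_a^s(Z):=\e^{-s}Z+(1-\e^{-s})\,\mathcal E_a(Z),\qquad
\mathcal Q^s_x:=\bigotimes_{i=1}^N\mathcal Q^s_{x_i}.
\]
They are completely positive and send $\id$ to an operator at most $\id$. Hence they, and their tensor products, preserve the set $\{0\le Z\le\id\}$ of tests.

Choose letters $a_1,\dots,a_q$ such that $\mathcal E_{a_1},\dots,\mathcal E_{a_q}$ is a basis of the real span of all the $\mathcal E_a$. Let $\xi(a)\in\mathbb R^q$ be the coordinate vector of $\mathcal E_a$. With $|\cdot|$ the Euclidean norm, we use the pseudo-metric
\[
\dist(x,x'):=\Big(\frac1N\sum_{i=1}^N|\xi(x_i)-\xi(x_i')|^2\Big)^{1/2}.
\]

\begin{lemm}[Transversality]\label{lemm:trans}
There is a $c>0$ such that $\|P_aP_{a'}\|\le1-c\,|\xi(a)-\xi(a')|^2$ for all $a,a'\in\mathcal X$.
\end{lemm}

\begin{proof}
In case (ii) of Definition~\ref{defn:trans} there are finitely many pairs of outputs. Equal outputs have equal coordinates, and distinct outputs have $\|P_aP_{a'}\|<1$.

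In case (i), $\mathcal E_a$ is the orthogonal projection onto the unit vector $W_a$ in the Hilbert--Schmidt space. Put $z:=\|P_aP_{a'}\|$, so that $\Tr[W_aW_{a'}]=z^2$. The squared Hilbert--Schmidt distance between the projections $\mathcal E_a$ and $\mathcal E_{a'}$ is $2(1-z^4)\le8(1-z)$. The claim follows because all norms on $\mathbb R^q$ are equivalent.
\end{proof}

\begin{lemm}[Spectral Form]\label{lemm:spec}
For each word $x$ there is a self-adjoint operator $F_x$ on the Hilbert--Schmidt space of $\mathcal H^{\otimes N}$ with the following properties. Its spectrum lies in $\{0,1,\dots,N\}$, its kernel is spanned by $W_x^{1/2}$, and
\[
\mathcal Q_x^s(Z)\,W_x^{1/2}=\e^{-sF_x}\big(ZW_x^{1/2}\big)\qquad\text{for all $Z$ and $s$.}
\]
\end{lemm}

\begin{proof}
Let $\pi_a$ be the orthogonal projection onto the unit vector $W_a^{1/2}$. Then
\[
\mathcal E_a(Z)W_a^{1/2}=\Tr[ZW_a]\,W_a^{1/2}=\pi_a\big(ZW_a^{1/2}\big).
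\]
This proves the case $N=1$ with $F_a=1-\pi_a$. In general take $F_x=\sum_i(1-\pi_{x_i})$, with the $i$th term acting on the $i$th factor. The identity holds for product operators $Z$, hence for all $Z$.
\end{proof}

\begin{lemm}[Distant Words]\label{lemm:far}
For words $x,x'$, tests $Z,Z'$, and $0<s\le1$,
\[
\|P_xP_{x'}\|\le\e^{-cN\dist(x,x')^2},\qquad
\|\mathcal Q^s_x(Z)\,\mathcal Q^s_{x'}(Z')\|\le\e^{-csN\dist(x,x')^2/4}.
\]
\end{lemm}

\begin{proof}
The first bound is the product of the bounds in Lemma~\ref{lemm:trans}. For the second, put $\tau:=1-\e^{-s}\ge s/2$, $\Omega_a:=(1-\tau)\id+\tau P_a$, and $\Omega_x:=\bigotimes_i\Omega_{x_i}$. We have $0\le\mathcal Q_x^s(Z)\le\Omega_x\le\id$, so $\mathcal Q^s_x(Z)=\Omega_x^{1/2}X\Omega_x^{1/2}$ with $\|X\|\le1$, and likewise for $x'$. The norm in question is therefore at most $\prod_i\|\Omega_{x_i}^{1/2}\Omega_{x_i'}^{1/2}\|$.

We use the inequality $2\|X^{1/2}X'^{1/2}\|\le\|X+X'\|$ for positive operators \cite{BK90}, and $\|P+P'\|\le1+\|PP'\|$ for projectors. They give
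\[
\|\Omega_a^{1/2}\Omega_{a'}^{1/2}\|\le1-\tau+\frac\tau2\|P_a+P_{a'}\|\le1-\frac{c\tau}2|\xi(a)-\xi(a')|^2 .
\]
Multiplying over the positions completes the proof.
\end{proof}

In the next two lemmas, $\mathcal A$ is a finite set. Each $m\in\mathcal A$ has a weight $p_m>0$, a word $x(m)$, and a test $Z_m$, and we assume that
\begin{equation}\label{eq:frame}
\sum_{m\in\mathcal A}p_mZ_m\le\kappa\id
\end{equation}
for some $\kappa>0$. We write $m$ for $x(m)$ in subscripts and distances, and $p(\mathcal L):=\sum_{m\in\mathcal L}p_m$.

\begin{lemm}[Nearby Words]\label{lemm:near}
Suppose that all members of $\mathcal C\subset\mathcal A$ are within distance $\delta>0$ of one word $v$. Then, for all $s>0$,
\[
\sum_{m\in\mathcal C}p_m\,\mathcal Q^s_m(Z_m)^2\le\kappa\,\e^{(q+1)sN\delta}\,\id .
\]
\end{lemm}

\begin{proof}
Let $x$ be within distance $\delta$ of $v$, and put $\tau:=1-\e^{-s}\le s$. At each position,
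\[
\mathcal Q^s_{x_i}=\mathcal Q^s_{v_i}+\tau\sum_{l=1}^q\big(\xi_l(x_i)-\xi_l(v_i)\big)\,\mathcal E_{a_l}.
\]
Expanding the tensor product gives $\mathcal Q_x^s=\sum_{\mathbf l}c_{\mathbf l}(x)\,\mathcal T_{\mathbf l}$, where $\mathbf l$ runs over $\{0,\dots,q\}^N$. The $i$th factor of $\mathcal T_{\mathbf l}$ is $\mathcal Q^s_{v_i}$ if $l_i=0$, and $\mathcal E_{a_{l_i}}$ otherwise. These maps do not depend on $x$.

Let $|\mathbf l|$ be the number of nonzero entries of $\mathbf l$, and put $w:=s\delta$. Then
\[
\sum_{\mathbf l}c_{\mathbf l}(x)^2w^{-|\mathbf l|}=\prod_i\Big(1+\frac{\tau^2}{w}|\xi(x_i)-\xi(v_i)|^2\Big)\le\e^{sN\delta}.
\]
For a test $Z$ we have $\mathcal T_{\mathbf l}(Z)^2\le\mathcal T_{\mathbf l}(Z)$. The operator Cauchy--Schwarz inequality thus yields
\[
\mathcal Q^s_x(Z)^2\le\e^{sN\delta}\sum_{\mathbf l}w^{|\mathbf l|}\,\mathcal T_{\mathbf l}(Z)^2\le\e^{sN\delta}\,\Gamma(Z),
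\qquad \Gamma:=\sum_{\mathbf l}w^{|\mathbf l|}\,\mathcal T_{\mathbf l}.
\]
The map $\Gamma$ is positive, and $\Gamma(\id)\le(1+qw)^N\id\le\e^{qsN\delta}\id$. Sum over $m\in\mathcal C$ and use \eqref{eq:frame}.
\end{proof}

For the rest of the paper we assume $\Delta\ge\sqrt N$ and put $u:=\Delta/N$. Given $K\ge1$, we also put
\begin{equation}\label{eq:eps}
\varepsilon:=\exp\{-K\Delta^2/N\}\le1/\e .
\end{equation}
The phrase ``for small $u$'' and the symbols $o(\cdot)$ and $O(\cdot)$ in this section and the next refer to $u\to0$. The channel and the constants $K$, $\eta$, $k$, $A$ are fixed, and the estimates are uniform in everything else. Since $N\ge u^{-2}$, we have
\begin{equation}\label{eq:small}
\log N=o(\Delta),\qquad\log(1/\varepsilon)=Ku\Delta=o(\Delta).
\end{equation}

The last lemma of this section starts from tests that accept their own states with probability only $\varepsilon$. It turns them into operators that almost fix those states, and it preserves \eqref{eq:frame} on every list of moderate weight.

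\begin{lemm}[Short Lists]\label{lemm:list}
Fix $K\ge1$ and $\eta\in(0,1]$, and put $J:=\lceil8K/\eta\rceil$. The following holds for small $u$. Assume \eqref{eq:frame}, and assume $\Tr[Z_mW_m]\ge\varepsilon$ for all $m\in\mathcal A$. Then there are Hermitian operators $Y_{m,j}$, for $m\in\mathcal A$ and $0\le j\le J$, such that:
\begin{itemize}
\item[(i)] $\|Y_{m,j}W_m^{1/2}-W_m^{1/2}\|_2\le\varepsilon/(12(J+1))$;
\item[(ii)] every $\mathcal L\subset\mathcal A$ with $p(\mathcal L)\le\kappa\,\e^{K\Delta}$ has a partition $\mathcal L_0,\dots,\mathcal L_J$ with
\[
\sum_{m\in\mathcal L_j}p_mY_{m,j}^2\le\kappa\,\e^{\eta\Delta/4}\,\id,\qquad0\le j\le J.
\]
\end{itemize}
\end{lemm}

\begin{proof}
\emph{Scales.} For $0\le j\le J$, put $\delta_j:=u^{6^{-j}/4}$ and $s_j:=u\,\delta_j^{-1/2}$. Each $\delta_j$ is a fixed positive power of $u$, and $\delta_{j+1}=\delta_j^{1/6}$. We have $s_j\le u^{7/8}$ and
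\begin{equation}\label{eq:scales}
N\delta_0^2=\Delta u^{-1/2},\qquad s_jN\delta_j=\Delta\,\delta_j^{1/2},\qquad s_jN\delta_{j+1}^2=\Delta\,\delta_j^{-1/6}.
\end{equation}

\emph{The operators.} Apply Lemma~\ref{lemm:filter} of Appendix~\ref{app:filter} with
\[
\ell:=\big\lceil\log\big(12(J+1)/\varepsilon^2\big)\big\rceil=O(u\Delta),\qquad\beta:=u\log^2(1/u).
\]
It gives a function $g(z)=\sum_l\alpha_l\e^{-\gamma_lz}$ with $g(0)=1$ and $|g|\le\e^{-\ell}$ on the positive integers. Its exponents are $O(u\log^3(1/u))$. Hence, for small $u$,
\begin{equation}\label{eq:coef}
0\le\gamma_l\le\min_js_j,\qquad\log\sum_l|\alpha_l|=O\big(\Delta/\log(1/u)\big)=o(\Delta).
\end{equation}
Define $Y_{m,J}:=P_m$ and
\[
Y_{m,j}:=\frac1{\Tr[Z_mW_m]}\sum_l\alpha_l\,\mathcal Q_m^{s_j+\gamma_l}(Z_m),\qquad0\le j<J.
\]
Item (i) is trivial for $j=J$. For $j<J$, Lemma~\ref{lemm:spec} gives
\[
Y_{m,j}W_m^{1/2}=\frac{\e^{-s_jF_m}g(F_m)\big(Z_mW_m^{1/2}\big)}{\Tr[Z_mW_m]}.
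\]
The component of $Z_mW_m^{1/2}$ in the kernel of $F_m$ is $\Tr[Z_mW_m]\,W_m^{1/2}$. The orthogonal component has norm at most $1$. The error in (i) is therefore at most $\e^{-\ell}/\varepsilon$, as required.

\emph{The partition.} For $m\in\mathcal L$, let $w_j(m)$ be the total weight of the members of $\mathcal L$ within distance $\delta_j$ of $m$. Put $m$ in $\mathcal L_J$ if $w_0(m)\le\kappa$. Otherwise $w_J(m)/w_0(m)\le\e^{K\Delta}$, so some $j<J$ satisfies
\begin{equation}\label{eq:growth}
w_{j+1}(m)\le\e^{\eta\Delta/8}\,w_j(m).
\end{equation}
Put $m$ in $\mathcal L_j$ for the least such $j$.

We use two standard facts. First, for operators $R_v$ with a common target space, $\|\sum_vR_vR_v^\dagger\|$ equals the norm of the block matrix $[R_v^\dagger R_{v'}]$. It is thus at most the norm of the scalar matrix $[\,\|R_v^\dagger R_{v'}\|\,]$. Second, a symmetric matrix $T$ with nonnegative entries has norm at most $\rho$ if $Tz\le\rho z$ entrywise for some positive vector $z$ (Schur's test).

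\emph{The part $\mathcal L_J$.} Take $R_m=\sqrt{p_m}\,P_m$ and $z_m=\sqrt{p_m}$. Lemma~\ref{lemm:far} and \eqref{eq:scales} give, for small $u$,
\[
\Big\|\sum_{m\in\mathcal L_J}p_mP_m\Big\|\le\kappa+p(\mathcal L)\,\e^{-cN\delta_0^2}\le2\kappa\le\kappa\,\e^{\eta\Delta/4}.
\]

\emph{The parts $\mathcal L_j$ with $j<J$.} Fix $s\in[s_j,2s_j]$; for small $u$ we have $s\le1$. Choose a maximal subset $\mathcal N\subset\mathcal L_j$ whose pairwise distances exceed $2\delta_j$. Partition $\mathcal L_j$ into cells $\mathcal C_v$, $v\in\mathcal N$, so that each member of $\mathcal C_v$ is within $2\delta_j$ of $v$. Let $R_v$ be the row with entries $\sqrt{p_m}\,\mathcal Q^s_m(Z_m)$, $m\in\mathcal C_v$. By Lemma~\ref{lemm:near} and \eqref{eq:scales},
\[
\|R_v\|^2\le\kappa\,\e^{4(q+1)s_jN\delta_j}=\kappa\,\e^{o(\Delta)}.
\]

Write $v\sim v'$ if $\dist(v,v')\le\delta_{j+1}-\delta_j$; this includes $v=v'$. The balls of radius $\delta_j$ around the points of $\mathcal N$ are disjoint. Those around the points $v'\sim v$ lie in the ball of radius $\delta_{j+1}$ around $v$. By \eqref{eq:growth},
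\[
\sum_{v'\sim v}w_j(v')\le w_{j+1}(v)\le\e^{\eta\Delta/8}\,w_j(v).
\]
By Schur's test, the zero-one matrix of the relation $\sim$ has norm at most $\e^{\eta\Delta/8}$.

If $v\not\sim v'$, then members of $\mathcal C_v$ and $\mathcal C_{v'}$ are at distance at least $\delta_{j+1}-5\delta_j\ge\delta_{j+1}/2$. Lemma~\ref{lemm:far} gives
\[
\|R_v^\dagger R_{v'}\|\le\sqrt{p(\mathcal C_v)\,p(\mathcal C_{v'})}\;\e^{-cs_jN\delta_{j+1}^2/16}.
\]
Adding the two contributions and using \eqref{eq:scales}, we obtain
\[
\Big\|\sum_{m\in\mathcal L_j}p_m\mathcal Q^s_m(Z_m)^2\Big\|
\le\kappa\,\e^{\eta\Delta/8+o(\Delta)}+\kappa\,\e^{K\Delta-c\Delta\delta_j^{-1/6}/16}
\le\kappa\,\e^{\eta\Delta/8+o(\Delta)}.
\]

Finally, $\|\sum_mp_mX_mX_m^\dagger\|^{1/2}$ is a norm of the family $(X_m)$. By the triangle inequality, passing to $Y_{m,j}$ multiplies the last bound by at most $(\sum_l|\alpha_l|/\varepsilon)^2$. This factor is $\e^{o(\Delta)}$ by \eqref{eq:small} and \eqref{eq:coef}, which proves (ii).
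\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

We first analyze one round. Let $m$ range over a finite set, with probabilities $p_m>0$. Each $m$ determines a word $x(m)\in\mathcal X^N$ and a state $\omega_m$ on $\mathbb C^D$. A POVM $\{\Lambda_y\}$ with finitely many outcomes is applied to $W_m\otimes\omega_m$. Let $\mathsf P(y|m)$ be the outcome distribution, and let $\mathsf P(y):=\sum_mp_m\mathsf P(y|m)$. Define the information density and its upper quantile by
\[
\imath(m;y):=\log\frac{\mathsf P(y|m)}{\mathsf P(y)},\qquad
r(m):=\max\big\{t:\Pr\{\imath\ge t\mid m\}\ge\varepsilon\big\},
\]
with $\varepsilon$ as in \eqref{eq:eps}. Thus
\begin{equation}\label{eq:quant}
\Pr\{\imath>r(m)\mid m\}<\varepsilon\le\Pr\{\imath\ge r(m)\mid m\}.
\end{equation}

\begin{prop}[Gap Property]\label{prop:gap}
Consider a transversal symmetric channel, and fix $K\ge1$ and $\eta\in(0,1]$. For small $u$ and $\log D\le\eta\Delta/8$, all $m$ outside a set of probability at most $\varepsilon$ satisfy
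\begin{equation}\label{eq:gap}
\Pr\{\imath\ge r(m)-K\Delta\mid m\}\le G_N\big(r(m)-\eta\Delta\big)+\varepsilon/2 .
\end{equation}
\end{prop}

The point is that $K$ may be large while $\eta$ is small. A hypothesis-testing argument gives such a bound only with essentially the same threshold on both sides.

\begin{proof}
\emph{Step 1: tests and lists.} Put $\Lambda_{y,m}:=\Tr_{\mathbb C^D}[\Lambda_y(\id\otimes\omega_m)]$ and $\bar\Lambda_y:=\Tr_{\mathbb C^D}\Lambda_y$. Then
\[
0\le\Lambda_{y,m}\le\bar\Lambda_y,\qquad\sum_y\Lambda_{y,m}=\id,\qquad\sum_y\bar\Lambda_y=D\id,\qquad\mathsf P(y|m)=\Tr[\Lambda_{y,m}W_m].
\]
Let $\mathcal M_t(y):=\{m:\imath(m;y)\ge t\}$, taken to be empty if $\mathsf P(y)=0$. Markov's inequality gives $p(\mathcal M_t(y))\le\e^{-t}$.

For an integer $t$, let $\mathcal A_t:=\{m:\lfloor r(m)\rfloor=t\}$. For $m\in\mathcal A_t$ define the test
\[
Z_m:=\sum_{y:\,m\in\mathcal M_t(y)}\Lambda_{y,m}.
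\]
By \eqref{eq:quant} we have $\Tr[Z_mW_m]\ge\varepsilon$. Moreover,
\[
\sum_{m\in\mathcal A_t}p_mZ_m\le\sum_yp(\mathcal M_t(y))\,\bar\Lambda_y\le\kappa\id,\qquad\kappa:=D\e^{-t}.
\]

Only $O(N)$ values of $t$ matter. Indeed, $\Pr\{\imath<-1\mid m\}\le1/\e$, so $r(m)\ge-1$. Taking the trace in the last display gives $\varepsilon\,p(\mathcal A_t)\le d^ND\e^{-t}$. Hence, for small $u$, the classes with $t>N(\log d+2)$ have total probability at most $\varepsilon/2$. We discard them.

Fix one of the remaining classes, and let $Y_{m,j}$ be the operators that Lemma~\ref{lemm:list} provides for it. The list $\mathcal L(y):=\mathcal A_t\cap\mathcal M_{t-K\Delta}(y)$ has weight at most $\kappa\,\e^{K\Delta}$. Let $\mathcal L_0(y),\dots,\mathcal L_J(y)$ be its partition from that lemma, and put
\[
T_{m,j}:=\sum_{y:\,m\in\mathcal L_j(y)}\Lambda_{y,m},\qquad T_m:=\sum_{j=0}^JT_{m,j}\le\id .
\]
Since $t\le r(m)$, the left side of \eqref{eq:gap} is at most $\Tr[T_mW_m]=\|T_m^{1/2}W_m^{1/2}\|_2^2$.

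\emph{Step 2: splitting the state.} From here on, $\sigma^{\otimes N}=\sum_\mu\mu\Pi_\mu$ denotes the spectral decomposition of the $N$-fold product. It has $\nu\le(N+1)^d$ terms. Let $\Theta_{m,\mu}$ be the spectral projector of $W_m$ for the interval $[0,\mu\,\e^{r(m)-\eta\Delta}]$. The map
\[
\mathcal P_m(X):=\sum_\mu\Pi_\mu X\Theta_{m,\mu}
\]
is an orthogonal projection in the Hilbert--Schmidt space. By the definition of $S_N$,
\[
\|W_m^{1/2}-\mathcal P_m(W_m^{1/2})\|_2^2=\sum_\mu\Tr[\Pi_\mu W_m(\id-\Theta_{m,\mu})]=G_N\big(r(m)-\eta\Delta\big).
\]
Put $h_m:=\|T_m^{1/2}\mathcal P_m(W_m^{1/2})\|_2\le1$. The triangle inequality gives
\begin{equation}\label{eq:split}
\Tr[T_mW_m]\le\Big(G_N\big(r(m)-\eta\Delta\big)^{1/2}+h_m\Big)^2\le G_N\big(r(m)-\eta\Delta\big)+3h_m .
\end{equation}
We have $h_m^2=\sum_j\|T_{m,j}^{1/2}\mathcal P_m(W_m^{1/2})\|_2^2$. Item (i) of Lemma~\ref{lemm:list} therefore implies
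\begin{equation}\label{eq:hf}
h_m\le\frac\varepsilon{12}+f_m,\qquad f_m^2:=\sum_{j=0}^J\big\|T_{m,j}^{1/2}\,\mathcal P_m\big(Y_{m,j}W_m^{1/2}\big)\big\|_2^2 .
\end{equation}

\emph{Step 3: the lower part is rarely listed.} For $m\in\mathcal A_t$ we have $W_m\Theta_{m,\mu}\le\mu\,\e^{t+1-\eta\Delta}\id$. Applying the Cauchy--Schwarz inequality to the sum over $\mu$, we get
\[
f_m^2\le\nu\,\e^{t+1-\eta\Delta}\sum_{j,\mu}\mu\Tr\big[T_{m,j}\,\Pi_\mu Y_{m,j}^2\Pi_\mu\big].
\]
Now sum over $m$, use $\Lambda_{y,m}\le\bar\Lambda_y$, and apply item (ii) of Lemma~\ref{lemm:list}:
\begin{align*}
\sum_{m\in\mathcal A_t}p_mf_m^2
&\le\nu\,\e^{t+1-\eta\Delta}\sum_{j,\mu,y}\mu\Tr\Big[\Pi_\mu\bar\Lambda_y\Pi_\mu\sum_{m\in\mathcal L_j(y)}p_mY_{m,j}^2\Big]\\
&\le\nu\,\e^{t+1-\eta\Delta}\,(J+1)\,\kappa\,\e^{\eta\Delta/4}\,D\sum_\mu\mu\Tr\Pi_\mu\\
&=\e\,(J+1)\,\nu D^2\e^{-3\eta\Delta/4}\;\le\;\e\,(J+1)\,\nu\,\e^{-\eta\Delta/2}.
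\end{align*}
Add this over the $O(N)$ remaining classes. By Markov's inequality and \eqref{eq:small}, the messages with $f_m>\varepsilon/12$ have probability at most $\e^{-\eta\Delta/2+o(\Delta)}\le\varepsilon/2$. For every other message that was not discarded, \eqref{eq:hf} gives $h_m\le\varepsilon/6$. Then \eqref{eq:split} gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We begin with \eqref{eq:converse}. Put $\eta':=\eta/(k+1)$, and choose $K$ so large that
\begin{equation}\label{eq:K}
K\ge k(2b\sqrt K+1)+A+1,\qquad K\ge A+\log(4k).
\end{equation}
Choose $u_0\le\eta'/8$ so small that, for $u\le u_0$, Proposition~\ref{prop:gap} applies with $K$ and $\eta'$, and $\e^{-\eta'\Delta}\le\varepsilon$.

Consider any $k$-round scheme. Given $y_1,\dots,y_{j-1}$, round $j$ is an instance of the one-round setting. The prior is the current posterior of the message, restricted to its support. The state $\omega_m$ is that of the memory, conditioned on $m$ and the earlier outcomes. Let $\imath_j$ and $r_j$ be the resulting information density and quantile, evaluated at the true message. Call round $j$ \emph{regular} if the true message satisfies \eqref{eq:gap} with $\eta'$ in place of $\eta$. Both $r_j$ and regularity are determined by $(m,y_1,\dots,y_{j-1})$. Each round fails to be regular with probability at most $\varepsilon$.

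In a regular round, \eqref{eq:quant} and \eqref{eq:gap} give $G_N(r_j-\eta'\Delta)\ge\varepsilon/2\ge\varepsilon^2$. By \eqref{eq:hoeff},
\begin{equation}\label{eq:cap}
r_j\le NC+(2b\sqrt K+1)\Delta .
\end{equation}

By Bayes' rule, the final posterior probability of the true message is $M^{-1}\exp\{\sum_j\imath_j\}$. The probability that the decision is correct while this posterior is below $\e^{-\eta'\Delta}$ is at most $\e^{-\eta'\Delta}$, as in \cite{VH94}. Let $\mathcal G$ be the event that all rounds are regular, that $\imath_j\le r_j$ for all $j$, and that $\sum_j\imath_j\ge\log M-\eta'\Delta$. Using \eqref{eq:quant}, we obtain
\begin{equation}\label{eq:succ}
\Pr\{\text{correct decision}\}\le\Pr\{\mathcal G\}+(2k+1)\varepsilon .
\end{equation}

On $\mathcal G$, the differences $r_j-\imath_j$ are nonnegative. By \eqref{eq:cap}, the assumption on $M$, and \eqref{eq:K}, their sum is at most $K\Delta$. Hence on $\mathcal G$,
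\begin{equation}\label{eq:onG}
\imath_j\ge r_j-K\Delta\quad\text{for all }j,\qquad\sum_j(r_j-\eta'\Delta)\ge\log M-\eta\Delta .
\end{equation}
Let $I_j$ be the indicator that round $j$ is regular and $\imath_j\ge r_j-K\Delta$. Put
\[
g_j:=\min\big\{1,\;G_N(r_j-\eta'\Delta)+\varepsilon\big\}.
\]
By \eqref{eq:gap}, $\mathbb E[I_j\mid m,y_1,\dots,y_{j-1}]\le g_j$. Conditioning on the rounds one at a time gives $\mathbb E\big[\prod_jI_j/g_j\big]\le1$. By \eqref{eq:onG}, on $\mathcal G$ we have $\prod_jI_j=1$ and
\[
\prod_jg_j\le\prod_jG_N(r_j-\eta'\Delta)+k\varepsilon\le B_{N,k}(\log M-\eta\Delta)+k\varepsilon .
\]
Therefore $\Pr\{\mathcal G\}\le B_{N,k}(\log M-\eta\Delta)+k\varepsilon$. By \eqref{eq:K} and $\Delta^2\ge N$, we have $(3k+1)\varepsilon\le\e^{-A\Delta^2/N}$. Together with \eqref{eq:succ}, this proves \eqref{eq:converse}.

For \eqref{eq:direct} we use two known results. Li \cite[Section~3.2]{Li14} constructs, for every real $t$, a test $Q$ with
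\[
\Tr[(\id-Q)W^{\otimes N}]\le\Pr\{S_N<t\},\qquad\Tr[Q\sigma^{\otimes N}]\le\e^{-t}.
\]
Conjugating by $\bigotimes_iU_{x_i}$ gives such a test for every $W_x$. Cheng \cite[Theorem~1]{Che23} shows that, for any finitely supported distribution of $x$ with average output $\rho$, some code with $M'$ messages has average error probability at most
\[
\mathbb E_x\min_{0\le Q\le\id}\big\{\Tr[(\id-Q)W_x]+(M'-1)\Tr[Q\rho]\big\}.
\]
By Carath\'eodory's theorem, $\sigma$ is a finite mixture of outputs, so we may take $\rho=\sigma^{\otimes N}$. Thus some code of length $N$ with $M'$ messages succeeds with probability at least $G_N(t)-(M'-1)\e^{-t}$.

Let $t_1+\dots+t_k\ge\log M+\eta\Delta$. In round $j$, use such a code with $t=t_j$ and $\lceil\e^{t_j-\eta\Delta/k}\rceil$ messages. The product of these codes has at least $M$ messages. It succeeds with probability at least $\prod_jG_N(t_j)-k\e^{-\eta\Delta/k}$, and keeping its best $M$ messages does not decrease this average. For small $u$ we have $k\e^{-\eta\Delta/k}<\e^{-A\Delta^2/N}$. Optimizing over $t_1,\dots,t_k$ proves \eqref{eq:direct}.
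\end{proof}

\section{Discussion}\label{sec:disc}

For transversal symmetric channels with $V>0$, Theorem~\ref{theo:main} determines the cost near capacity of measuring a codeword in $k$ pieces. A fortunate sub-block cannot compensate for an unfortunate one, because a measurement able to collect the surplus in the first case loses far more than the deficit in the second. This holds for binary pure-state channels with arbitrarily small nonzero overlap, although $u_0$ depends on the overlap.

Some hypothesis on the channel is necessary. If the outputs commute, the receiver can measure each output in a common eigenbasis, and splitting the codeword costs nothing. Transversality enters the proof only through Lemmas~\ref{lemm:trans} and~\ref{lemm:far}. We do not know whether the two corollaries extend to noncommuting outputs of full rank.

The result has three further limits. First, the ratio $E_k(R)/E_1(R)$ is determined only as $R\uparrow C$; we do not prove that it equals $1/k$ at any fixed rate. Second, the number of rounds is fixed, and the value of $u_0$ given by the proof is far too small for numerical use. Third, each sub-block is measured once. A receiver that may return to partially measured sub-blocks has to store them, and so lies outside the model.

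\appendix

\section{A Polynomial Filter}\label{app:filter}

The following lemma adapts the construction of \cite{KLS96}, which multiplies a polynomial with prescribed zeros by a Chebyshev polynomial; see also \cite{BCWZ99}. We include the proof because we need a bound on the coefficients.

\begin{lemm}[Filter]\label{lemm:filter}
Let $\ell\ge1$ be an integer and $0<\beta\le1/2$. There is a finite sum $g(z)=\sum_l\alpha_l\e^{-\gamma_lz}$ with real coefficients such that $g(0)=1$, $|g(z)|\le\e^{-\ell}$ for all integers $z\ge1$, and
\[
0\le\gamma_l\le8\beta\log\frac8\beta,\qquad\log\sum_l|\alpha_l|\le\frac{8\ell}\beta\log\frac8\beta .
\]
\end{lemm}

\begin{proof}
Put $\theta:=\beta^2/\ell$, $w_l:=\e^{-\theta l}$, and $h:=\lceil(2\ell/\beta)\log(8/\beta)\rceil$. Then $\ell\le h\le(4\ell/\beta)\log(8/\beta)$. With $T_h$ the Chebyshev polynomial of degree $h$, define
\[
f_1(w):=\prod_{l=1}^\ell\frac{w-w_l}{1-w_l},\qquad f_2(w):=\frac{T_h(w/w_\ell)}{T_h(1/w_\ell)},\qquad g(z):=(f_1f_2)(\e^{-\theta z}).
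\]
Clearly $g(0)=1$ and $g(1)=\dots=g(\ell)=0$. The degree of $f_1f_2$ is at most $2h$, so the exponents of $g$ lie in $[0,2h\theta]$. This gives the bound on $\gamma_l$.

Let $|f|_1$ denote the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative, and it bounds $|f|$ on $[0,1]$. For $l\le\ell$ we have $1-w_l\ge\theta l/2$. Hence
\[
|f_1|_1\le\frac{4^\ell}{\theta^\ell\,\ell!}\le\Big(\frac{4\e}{\beta^2}\Big)^\ell\le\Big(\frac{64}{\beta^2}\Big)^\ell\le\e^{h\beta}.
\]
Since $1/w_\ell=\e^{\beta^2}\ge\cosh\beta$, we have $T_h(1/w_\ell)\ge\cosh(h\beta)\ge\e^{h\beta}/2$. For $z\ge\ell$ the point $\e^{-\theta z}/w_\ell$ lies in $[0,1]$, where $|T_h|\le1$. Therefore
\[
|g(z)|\le2\Big(\frac{4\e}{\beta^2}\Big)^\ell\e^{-h\beta}\le2\Big(\frac{\e}{16}\Big)^\ell\le\e^{-\ell}.
\]
Finally, the Chebyshev recurrence gives $|T_h|_1\le3^h$, so $|f_2|_1\le(3\e^{\beta^2})^h\le4^h$. Thus $|f_1f_2|_1\le\e^{h/2}4^h\le\e^{2h}$, which gives the bound on the coefficients.
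\end{proof}

\section{Proofs of the Corollaries}\label{app:coro}

\subsection{Proof of Corollary~\ref{coro:exp}}

The moderate deviation principle for bounded i.i.d.\ variables \cite[Theorem~3.7.1]{DZ98} states that
\begin{equation}\label{eq:mdp}
-\log\Pr\{S_N\le NC-v\}=(1+o(1))\frac{v^2}{2NV}\qquad\text{as }\frac vN\to0\text{ and }\frac v{\sqrt N}\to\infty .
\end{equation}
Apply Theorem~\ref{theo:main} with $\Delta=N(C-R)$, $A=\max\{k,3/V\}$, and $\eta<1/2$. If $u_1$ is small, its hypotheses hold, $\eta\Delta\ge1$, and
\[
k(NC-\Delta)\le\log M\le k(NC-\Delta)+1 .
\]
Every tuple that is admissible for $B_{N,k}(\log M-\eta\Delta)$ has an entry of at least $NC-(1+\eta)\Delta$. The tuple with all entries equal to $NC-(1-2\eta)\Delta$ is admissible for $B_{N,k}(\log M+\eta\Delta)$. Hence
\begin{align*}
\epsilon_k(N,M,D)&\ge\Pr\{S_N\le NC-(1+\eta)\Delta\}-\e^{-A\Delta^2/N},\\
\epsilon_k(N,M,D)&\le k\Pr\{S_N\le NC-(1-2\eta)\Delta\}+\e^{-A\Delta^2/N}.
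\end{align*}
As $u_1\to0$ we have $\Delta^2/N\ge u_1^{-2}\to\infty$. By \eqref{eq:mdp} and the choice of $A$, the terms $\e^{-A\Delta^2/N}$ and the factor $k$ do not affect the leading order of the logarithm. So $-\log\epsilon_k(N,M,D)$, divided by $\Delta^2/(2NV)=n(C-R)^2/(2kV)$, lies between $(1-2\eta)^2-o(1)$ and $(1+\eta)^2+o(1)$. Choose first $\eta$ and then $u_1$ small in terms of $\theta$. \qed

\subsection{Proof of Corollary~\ref{coro:second}}

By the central limit theorem, $G_N(NC+z\sqrt{NV})\to\Phi(-z)$ uniformly in $z\in\mathbb R$. The function $\log\Phi(-z)$ is concave and decreasing. Under a lower bound on $z_1+\dots+z_k$, the product $\prod_j\Phi(-z_j)$ is therefore largest when the $z_j$ are equal and the bound is tight. It follows that
\[
B_{N,k}\big(nC+a\sqrt{nV}+o(\sqrt n)\big)\longrightarrow\Phi\big(-a/\sqrt k\big)^k\qquad\text{for every }a\in\mathbb R .
\]
Let $\log M=nC+a\sqrt{nV}+o(\sqrt n)$, and apply Theorem~\ref{theo:main} with $\Delta=\sqrt N$ and $A$ large. Let $N\to\infty$, and then let $\eta\to0$ and $A\to\infty$. We obtain
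\[
\epsilon_k(N,M,D)\longrightarrow1-\Phi\big(-a/\sqrt k\big)^k .
\]
This limit is continuous and strictly increasing in $a$, and it equals $\epsilon$ at $a=-\sqrt k\,\Phi^{-1}((1-\epsilon)^{1/k})$. Since $\epsilon_k(N,M,D)$ is nondecreasing in $M$, the corollary follows. \qed

\end{document}
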